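# TOPOLOGICAL CONDITIONS FOR THE GLOBAL OPTIMALITY OF MUTUALLY CONSISTENT ADAPTIVE CRITICS

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive critic is trained until its action network and its co-state network satisfy two first-order equations. In a nonlinear discrete-time problem, these equations make each action a stationary point of a function that may be nonconvex. We show that on two large classes of plants they nevertheless imply global optimality. We consider control-affine plants, a quadratic control cost, a possibly nonconvex state cost bounded below by a positive definite quadratic, and a $C^1$ locally stabilizing actor. Consistency on the whole state space implies global optimality if the plant is *reversible*. For a constant input matrix this means that the drift is a bijection. For a constant input matrix of full column rank, it is also enough that the drift be proper of degree $d\ne0$, be nonsingular on a dense set, and take almost every value fewer than $3|d|$ times. The number $3|d|$ is sharp for every $d\neq0$. We also treat networks with small relative residuals $\varepsilon$ on a ball where the closed loop contracts, the critic is Lipschitz and the plant is uniformly reversible. For these we prove an explicit $O(\varepsilon^2)$ bound on the relative excess cost, valid on an explicit sublevel set.

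## 1 Introduction

In the co-state form of the adaptive critic, one network supplies the control and another supplies the Lagrange multiplier. The two are adapted in turn until neither changes. Liu and Balakrishnan [1] describe such a mutually consistent pair as producing optimal control, and they prove that training reaches the optimum when the plant and the stabilizing initial actor are linear. In that case the action equation is the stationarity condition of a convex quadratic. With a nonlinear plant or a nonconvex cost it can have many solutions, and the training never compares their costs. We ask when mutual consistency is still a proof of optimality.

Earlier work either assumes that this difficulty is absent or removes it by a smallness condition. The convergence theorems for value and policy iteration take a global minimum over the control at each step [2][3][4]. The global guarantees for policy gradient methods in [5] assume that the one-step problem has no suboptimal stationary points. Fairbank [6] shows that consistent value gradients give locally extremal trajectories. The closest results are those of Heydari and Balakrishnan [7] and Heydari [8]. They obtain a unique, and hence globally minimizing, action when the sampling time is small enough or the control weight large enough for the action iteration to contract. Such conditions restrict the curvature of the cost-to-go.

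Our conditions for exact networks concern only the plant, and they apply to all admissible state costs at once. They work because the actor solves the action equation *continuously at all states*. This forces the closed-loop map to be onto, and that in turn limits the possible stationary actions. For reversible plants the conclusion is related to the classical principle that a field of extremals is minimizing. A discrete form of that principle is known for invariant Lagrangian graphs of twist maps [9], which correspond to fully actuated plants and gradient critics. Ball's convexity criterion for injective gradients [10] is also related. Here the plant may be underactuated, and the critic is not assumed to be a gradient. To our knowledge the sharp threshold for noninvertible plants (Claims 3, 4 and 7) and the bound for inexact networks (Claim 6) have no counterpart in these works.

## 2 Background

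### 2.1 The Optimal Control Problem

The plant and the cost are

$$x_{k+1}=f(x_k)+G(x_k)u_k,\qquad x_k\in\mathbb R^p,\ u_k\in\mathbb R^m, \tag{1}$$

$$I=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,v)=q(x)+\tfrac12|v|^2. \tag{2}$$

A general positive definite control weight is reduced to the identity by rescaling the input. Norms are Euclidean unless stated otherwise. Throughout, $f$, $G$ and $q$ are $C^1$, $f(0)=0$, $q(0)=0$, and

$$q(x)\ge\tfrac\mu2|x|^2\quad\text{for some }\mu>0. \tag{3}$$

Let $J^*(x)$ be the infimum of $I$ over all control sequences starting at $x$.

By (3), every trajectory of finite cost tends to the origin. Suppose that $W$ is continuous at $0$, that $W(0)=0$, and that for some $\gamma\ge1$

$$W(x)\le\gamma\,U(x,v)+W\big(f(x)+G(x)v\big)\quad\text{for all }x,v. \tag{4}$$

Summing along trajectories of finite cost gives $W\le\gamma J^*$. This is the usual verification argument, in the relaxed form of [11].

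### 2.2 Actors, Critics and Mutual Consistency

For a feedback $u$, write

$$T(x)=f(x)+G(x)u(x),\qquad \ell(x)=U(x,u(x)),\qquad J_u(x)=\sum_{k\ge0}\ell(T^k(x)).$$

An *actor* is a $C^1$ feedback such that $u(0)=0$ and $DT(0)$ has spectral radius less than one. Some stability requirement is needed, because nonstabilizing Riccati solutions already satisfy the equations below in the linear case (compare [12]). A *critic* is any continuous map $g:\mathbb R^p\to\mathbb R^p$. The two training residuals are

$$a(x)=u(x)+G(x)^\top g(T(x)), \tag{5}$$

$$c(x)=g(x)-\nabla\ell(x)-DT(x)^\top g(T(x)). \tag{6}$$

The pair $(u,g)$ is *consistent* if $a=0$ and $c=0$ on $\mathbb R^p$. These are the fixed-point equations of the action and critic iterations of [1], written for the plant (1). An actor is *optimal* if $J_u=J^*<\infty$ everywhere.

For a $C^1$ function $V\ge0$, define the one-step cost

$$h_x(v)=U(x,v)+V\big(f(x)+G(x)v\big). \tag{7}$$

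It tends to infinity with $|v|$, so it has a global minimizer. When $g=\nabla V$, the equation $a(x)=0$ says that $u(x)$ is a critical point of $h_x$. We call $u$ *greedy* for $V$ if $u(x)$ is a global minimizer of $h_x$ for every $x$.

### 2.3 Facts from Degree Theory

A continuous map of $\mathbb R^p$ is *proper* if preimages of compact sets are compact. Its Brouwer degree is then independent of the target point, and the map is onto if the degree is nonzero. We use the following standard facts [13, Ch. 1]. For (D3) see also [14].

- **(D1)** A continuous injective map from an open subset of $\mathbb R^p$ into $\mathbb R^p$ is open, and has local index $\pm1$ at each point. Local indices multiply under composition. If a proper map is injective near each point of a finite fiber, its degree is the sum of the indices over that fiber.
- **(D2)** If $\Phi$ is proper and $\Phi(y)-y$ always lies in a subspace $E$, then $\Phi$ has the same degree as its restriction to any coset $z+E$.
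- **(D3)** If $h$ is $C^1$, $h(v)\to\infty$ as $|v|\to\infty$, and $\nabla h$ is proper, then $\deg\nabla h=1$.
- **(D4)** (Borsuk) A continuous odd map on a closed ball centered at $0$, with no zero on the boundary, has odd degree at $0$.

### 2.4 Two Classes of Plants

For $\lambda\in\mathbb R^p$ put

$$F_\lambda(x)=f(x)-G(x)G(x)^\top\lambda. \tag{8}$$

This is the successor of $x$ under the stationary control when the next co-state is $\lambda$.

**Condition (R), reversibility.** For every $\lambda$, the map $F_\lambda$ is a bijection of $\mathbb R^p$.

For constant $G$, this says that $f$ is a bijection. It then covers linear plants with an invertible state matrix, and Euler drifts $x+\delta\, b(x)$ with $\delta\,\mathrm{Lip}(b)<1$. It also holds, for every step $\delta$, for the mechanical plants

$$y^+=y+\delta w,\qquad w^+=w+\delta\big(b_0(y^+)+b_1(y^+)u\big),$$

because $(y^+,w^+,\lambda)$ determines first $w$ and then $y$.

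**Condition (M), low multiplicity.** $G=B$ is constant and has full column rank. The drift $f$ is proper of degree $d\ne0$, and $\det Df\ne0$ on a dense set. Almost every point has fewer than $3|d|$ preimages under $f$.

In the plane $\mathbb C$, every nonconstant complex polynomial drift has these properties. So does $f(\zeta)=\zeta^2+b_1\zeta+b_2\bar\zeta$, whose Jacobian changes sign when $b_2\neq0$. Its degree is $2$, and by Bézout's theorem a regular value has at most four preimages.

## 3 Mathematical Analysis of the Optimality Conditions

Three questions separate consistency from optimality. Does the critic represent the cost of the actor? Is the stationary action a global minimizer? What survives when the equations hold only approximately, on a bounded region? We answer them in this order, and then show what happens when the hypotheses fail.

### 3.1 The Critic Equation

**Claim 1:** If $u$ is an actor and a critic $g$ satisfies $c=0$ on $\mathbb R^p$, then every closed-loop trajectory tends to $0$, $J_u$ is finite and $C^1$, and $g=\nabla J_u$.

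**Proof:** In a suitable norm, $\|DT\|\le M<1$ on a ball about $0$. The basin $\mathcal B$ of the origin is therefore open, and $T^n$ and $DT^n$ tend to zero geometrically, locally uniformly on $\mathcal B$. Thus the series for $J_u$ converges there together with its gradient. Iterating $c=0$ gives

$$g=\nabla\sum_{k<n}\ell\circ T^k+(DT^n)^\top g\circ T^n.$$

Letting $n\to\infty$, we get $g=\nabla J_u$ on $\mathcal B$.

Suppose that $\mathcal B\ne\mathbb R^p$, and let $\bar x$ be a point of least norm outside $\mathcal B$. For $0\le t<1$,

$$J_u(t\bar x)=\int_0^t g(s\bar x)^\top\bar x\,ds\le|\bar x|\max_{|x|\le|\bar x|}|g(x)|.$$

The partial sums of $J_u$ are continuous, so the same bound holds at $t=1$. By (3), $T^k(\bar x)\to0$, which is a contradiction. ∎

By (4) with $W=J_u$ and $\gamma=1$, such an actor is optimal if it is greedy for $J_u$. If it is not greedy at some state, then one better action followed by $u$ costs strictly less. Hence

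$$u\text{ is optimal}\iff u\text{ is greedy for }J_u. \tag{9}$$

### 3.2 The Action Equation

In this subsection $V\ge0$ is any $C^1$ function, $g=\nabla V$, and $u$ is any continuous feedback with $a=0$ on $\mathbb R^p$.

**Claim 2:** Under (R), $u(x)$ is the only critical point of $h_x$, for every $x$. In particular $u$ is greedy for $V$.

**Proof:** The map $(x,\lambda)\mapsto(F_\lambda(x),\lambda)$ is a continuous bijection, hence a homeomorphism by (D1). So $X(y)=F_{g(y)}^{-1}(y)$ is continuous. The equation $a=0$ gives $T(x)=F_{g(T(x))}(x)$, that is, $X(T(x))=x$.

Thus $T$ is injective, and its range is open by (D1). The range equals $\{y:T(X(y))=y\}$, so it is also closed. Therefore $T$ is onto and $X=T^{-1}$.

Let $v$ be a critical point of $h_x$, and put $y=f(x)+G(x)v$. Then $v=-G(x)^\top g(y)$, so $y=F_{g(y)}(x)$ and $X(y)=x$. Hence $y=T(x)$ and $v=u(x)$. ∎

When the drift is not injective, the next state and co-state no longer determine the present state, and this argument fails. We replace it by a count.

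**Claim 3:** Let $G=B$ have full column rank, and let $f$ be proper of degree $d\ne0$.

(a) $T$ is onto, and the critical points of $h_x$ are exactly the actions $u(x')$ with $f(x')=f(x)$.

(b) If $z=f(x)$ is a regular value of $f$, then the number $n$ of critical points of $h_x$ is odd, and $n|d|\le\#f^{-1}(z)$.

(c) Under (M), $u$ is greedy for $V$.

**Proof:** Put $\Phi(y)=y+BB^\top g(y)$. The equation $a=0$ and the definition (7) give

$$\Phi\circ T=f,\qquad \Phi\big(f(x)+Bv\big)=f(x)+B\nabla h_x(v). \tag{10}$$

For compact $K$ we have $T^{-1}(K)\subset f^{-1}(\Phi(K))$, so $T$ is proper.

Let $z$ be a regular value of $f$. Almost every point is one, by Sard's theorem. The fiber $f^{-1}(z)$ is finite, and $f$ is injective near each of its points $x'$. By (10) and (D1), $T$ is injective near $x'$ and $\Phi$ is injective near $T(x')$. The sets $T^{-1}(y)$, for $y\in Y:=T(f^{-1}(z))$, partition $f^{-1}(z)$. Writing $i$ for the local index, we obtain

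$$d=\sum_{y\in Y}i(\Phi,y)\sum_{x'\in T^{-1}(y)}i(T,x')=\deg T\,\sum_{y\in Y}i(\Phi,y). \tag{11}$$

So $\deg T\ne0$, and $T$ is onto. It follows that

$$\Phi^{-1}(K)=T(f^{-1}(K))\quad\text{for every set }K. \tag{12}$$

In particular $\Phi$ is proper.

For any $x$, the fiber $\Phi^{-1}(f(x))$ lies in $f(x)+\operatorname{ran}B$. By (10), the map $v\mapsto f(x)+Bv$ is a bijection from the critical points of $h_x$ onto this fiber. By (12), the fiber consists of the points $f(x)+Bu(x')$ with $f(x')=f(x)$. This proves (a).

By (10), the restriction of $\Phi$ to $f(x)+\operatorname{ran}B$ is affinely conjugate to $\nabla h_x$. Hence $\nabla h_x$ is proper, and (D2) and (D3) give $\deg\Phi=1$. Now let $z=f(x)$ be regular. Then $Y=\Phi^{-1}(z)$ has $n$ points, whose indices are $\pm1$ and sum to $1$. So $n$ is odd, and (11) gives $\deg T=d$. Each $y\in Y$ therefore has at least $|d|$ preimages under $T$. This proves (b).

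Under (M), almost every $z$ is a regular value with fewer than $3|d|$ preimages. If $f(x)$ is such a value, then (b) forces $n=1$, and $u(x)$ minimizes $h_x$. These states $x$ are dense, because $f$ is open near every point where $\det Df\ne0$. The inequality $h_x(u(x))\le h_x(v)$ extends to all $x$ by continuity. ∎

### 3.3 Global Optimality of Consistent Pairs and of Successive Training

We can now state the main result.

**Claim 4:** (a) Under (R) or (M), an actor is optimal if and only if some critic is consistent with it.

(b) Suppose only that $G=B$ has full column rank and $f$ is proper of nonzero degree. The actor of a consistent pair is optimal if and only if $J_u-q$ is constant on each fiber of $f$. It is optimal, in particular, if $g$ is $C^1$ and

$$I+B^\top Dg(T(x))B\succeq0\quad\text{for all }x. \tag{13}$$

**Proof:** (a) For a consistent pair, Claim 1 gives $g=\nabla J_u$. Claim 2 or Claim 3(c), with $V=J_u$, shows that $u$ is greedy, and (9) applies.

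Conversely, an optimal actor has finite cost, so its basin is $\mathbb R^p$. As in Claim 1, $J_u$ is then $C^1$. Take $g=\nabla J_u$. Differentiating $J_u=\ell+J_u\circ T$ gives $c=0$, and (9) gives $a=0$.

(b) Take $V=J_u$. If $f(x')=f(x)$, then $h_x(u(x'))=q(x)+J_u(x')-q(x')$. Claim 3(a) thus gives the exact gain available from changing one action:

$$J_u(x)-\min_v h_x(v)=(J_u-q)(x)-\min_{f(x')=f(x)}(J_u-q)(x').$$

Together with (9), this proves the equivalence. Finally, $T$ is onto, so (13) says that $I+B^\top Dg(y)B\succeq0$ for all $y$. Every $h_x$ is then convex, and $u$ is greedy. ∎

The convergence conditions (21) and (33) of [1] for the action iteration, with a positive learning rate, imply (13) when imposed at all states. They test the critic only at the actor's own successor states. Part (b) shows that for a drift of nonzero degree this local test already certifies global optimality.

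Claims 2 and 3 also apply to every stage of training.

**Claim 5:** Assume (R) or (M). Let $u_0,u_1,\dots$ be actors and $g_0,g_1,\dots$ critics such that, on $\mathbb R^p$, each $(u_j,g_j)$ satisfies $c=0$ and each $(u_{j+1},g_j)$ satisfies $a=0$. Then $J_{u_j}$ decreases pointwise to $J^*$.

**Proof:** Write $J_j$, $\ell_j$, $T_j$ for the quantities belonging to $u_j$. By Claims 1–3, $u_{j+1}$ is greedy for $J_j$. The rest is the usual policy iteration argument [4].

We have $\ell_{j+1}+J_j\circ T_{j+1}\le J_j$, and summing along the trajectories of $T_{j+1}$ gives $J_{j+1}\le J_j$. Hence, for all $x$ and $v$,

$$J_{j+1}(x)\le\ell_{j+1}(x)+J_j(T_{j+1}(x))\le U(x,v)+J_j\big(f(x)+G(x)v\big).$$

Along any trajectory of finite cost $I$, induction yields $J_j(x_0)\le I+J_0(x_j)$, and $J_0(x_j)\to0$. Since $J_j\ge J^*$, the claim follows. ∎

Claim 5 does not assert that an infinite run of $C^1$ actors exists. It says that no such run can settle on a suboptimal cost.

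### 3.4 Inexact Networks on a Bounded Region

A trained network is accurate only on its training region. Let $\Omega=\{|x|\le\rho\}$, and let $u$ and $g$ be defined on $\Omega$, with $u$ of class $C^1$ and $u(0)=0$. Suppose that for all $x,x'\in\Omega$ and all $\lambda\in g(\Omega)$,

$$\|DT(x)\|\le M<1,\qquad \|G(x)\|\le\beta,\qquad |g(x)-g(x')|\le L|x-x'|, \tag{14}$$

$$|x-x'|\le\kappa\,|F_\lambda(x)-F_\lambda(x')|, \tag{15}$$

$$|a(x)|\le\varepsilon_a|x|,\qquad |c(x)|\le\varepsilon_c|x|. \tag{16}$$

The first inequality in (14) is the critic convergence condition of [1]. Inequality (15) is a uniform version of reversibility, and for constant $G$ it involves only $f$. Put

$$\varepsilon=\varepsilon_a+\frac{\beta\varepsilon_c}{1-M^2},\qquad\theta=\kappa\beta\varepsilon,\qquad r=\min_{|x|=\rho}|T(x)|.$$

**Claim 6:** Assume (14)–(16) and $\theta<1$. Then $r\ge\dfrac{(1-\theta)\rho}{\kappa(1+\beta^2L)}$, and every $x\in\Omega$ with $J_u(x)\le\mu r^2/2$ satisfies

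$$J_u(x)\le(1+\sigma)J^*(x),\qquad \sigma=\frac{\varepsilon^2}{\mu}\left(\frac{1+\kappa\beta^2L/2}{1-\theta}\right)^2. \tag{17}$$

Here $J^*$ is the infimum over all control sequences, including those whose trajectories leave $\Omega$.

**Proof:** *Step 1: the critic error.* Since $|T(x)|\le M|x|$, the ball $\Omega$ is invariant, $r<\rho$, and $V=J_u$ is $C^1$ on $\Omega$. Put $e=\nabla V-g$. Iterating (6) gives $e=-\sum_{k\ge0}(DT^k)^\top c\circ T^k$, so

$$|e(x)|\le\frac{\varepsilon_c}{1-M^2}|x|. \tag{18}$$

Since $V$ has a minimum at $0$, this also gives $g(0)=0$.

*Step 2: the closed loop covers a ball.* By (5) and (8),

$$T(x)=F_{g(T(x))}(x)+G(x)a(x). \tag{19}$$

For $|x|=\rho$, apply (15) to $x$ and $0$ with $\lambda=g(T(x))$. This gives $\rho\le\kappa(1+\beta^2L)|T(x)|+\theta\rho$, which is the stated bound on $r$.

If $T(x)=T(x')$, then (15) and (19) give $|x-x'|\le\theta(|x|+|x'|)$. Hence $T(x)-T(-tx)\ne0$ for $|x|=\rho$ and $0\le t\le1$. This homotopy joins $T$ to an odd map, so $T$ has odd degree at $0$ by (D4). The ball $\{|y|<r\}$ does not meet $T(\partial\Omega)$, so the degree is the same at each of its points. Therefore

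$$\{|y|<r\}\subset T(\Omega). \tag{20}$$

*Step 3: locating the best action.* Put $\bar V=\mu r^2/2$. Let $W=\min(V,\bar V)$ on $\Omega$ and $W=\bar V$ elsewhere. It suffices to prove (4) with $\gamma=1+\sigma$.

Fix $x$ and $v$, and let $y=f(x)+G(x)v$. We may assume that $U(x,v)+W(y)<\bar V$, since otherwise (4) is immediate. Then $|x|<r$, $y\in\Omega$, $W(y)=V(y)$, and $h_x(v)<\bar V$.

Let $v^*$ minimize $h_x$ over the closed set of controls whose successor lies in $\Omega$, and let $y^*$ be its successor. Since $q(y^*)\le V(y^*)<\bar V$, we have $|y^*|<r$. So $v^*$ is a critical point of $h_x$, and by (20) $y^*=T(x')$ for some $x'\in\Omega$. With $\lambda=g(y^*)$, these two facts read

$$y^*=F_\lambda(x)-G(x)G(x)^\top e(y^*)=F_\lambda(x')+G(x')a(x').$$

Using (15), (16), (18) and $|y^*|\le|x'|$, we get $|x-x'|\le\theta|x'|$. Put $s=|x|/(1-\theta)$. Then $|x'|\le s$ and $|y^*-T(x)|\le|x'-x|\le\theta s$.

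*Step 4: the gain from that action.* Let $\Delta=v^*-u(x)$ and $y_t=(1-t)T(x)+ty^*$, so that $|y_t|\le s$ for $0\le t\le1$. Since $h_x(u(x))=V(x)$,

$$h_x(v^*)-V(x)=\tfrac12|\Delta|^2+\xi^\top\Delta\ge-\tfrac12|\xi|^2,$$

where

$$\begin{aligned}\xi&=u(x)+G(x)^\top\!\int_0^1\nabla V(y_t)\,dt\\&=a(x)+G(x)^\top\!\int_0^1\big[e(y_t)+g(y_t)-g(T(x))\big]dt.\end{aligned}$$

Thus $|\xi|\le\varepsilon s+\beta L\theta s/2=\varepsilon s(1+\kappa\beta^2L/2)$. It follows that $\frac12|\xi|^2\le\sigma\frac\mu2|x|^2\le\sigma U(x,v)$, and

$$W(x)\le V(x)\le h_x(v)+\sigma U(x,v)=(1+\sigma)U(x,v)+W(y).$$

This is (4). ∎

The hypotheses involve only the plant and the two networks on $\Omega$. They require no search over controls and no regularity of $J^*$. The constant $L$ may be large, so the action iteration need not contract.

The leading factor $\varepsilon^2/\mu$ cannot be reduced. Take $x^+=x/2+\beta u$ and $q=\mu x^2/2$, with the actor $u=\eta x$ and its exact critic. As $\beta\to0$, both $\sigma$ and $J_u/J^*-1$ tend to $\eta^2/\mu$.

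### 3.5 Discussion on the Sharpness of the Conditions

The examples use the familiar device of choosing the cost last. Suppose that $V$ is smooth, $V(0)=0$, and an actor $u$ satisfies $a=0$ with $g=\nabla V$. Define

$$q=V-V\circ T-\tfrac12|u|^2. \tag{21}$$

Differentiation gives $c=0$. If $q$ satisfies (3), the pair is consistent, and $J_u=V$ by Claim 1.

**Claim 7:** (a) For every $d\ne0$ there is a smooth planar problem with a consistent pair that is not optimal, in which (M) holds with "at most $3|d|$" in place of "fewer than $3|d|$".

(b) There is a smooth scalar problem with $B=1$, a proper drift of degree $0$, and a consistent pair that is not optimal, although $|T'(x)|\le2/3$ and $|g'(T(x))|=1/2$ everywhere. Thus both convergence conditions of [1] hold at this pair.

**Proof:** (a) Take $B=I$ and identify $\mathbb R^2$ with $\mathbb C$. For $d\ge1$ let

$$T(\zeta)=\frac1{4d}\,\zeta^d(1+|\zeta|^2)^{(1-d)/2}.$$

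For $d<0$ use the complex conjugate of the map for $|d|$. Then $T$ is proper of degree $d$, is at most $|d|$-to-one, and is a local diffeomorphism away from $0$. Also $|T(\zeta)|\le|\zeta|/4$.

Choose a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ and $-2\le\psi''\le1$, with $\psi''=1$ outside $[3,3.5]$. Require that $1+\psi''$ have exactly two zeros and be negative between them. Put $V(y)=\psi(y_1)+y_2^2/2$. Then $|y|^2/4\le V(y)\le|y|^2/2$ and $|\nabla V(y)|\le|y|$. The map $\Phi(y)=y+\nabla V(y)$ is proper, has degree $1$, is at most three-to-one, and is singular only on two lines.

Define $f=\Phi\circ T$ and $u=-\nabla V\circ T$. Then $f$ has the required properties, $f+u=T$, and $a=0$. Equation (21) gives $q(x)\ge|x|^2/4-|T(x)|^2\ge3|x|^2/16$. Since $T$ is onto, some $x$ has $1+\psi''(T_1(x))<0$. At this state the Hessian of $h_x$ at $u(x)$ has a negative eigenvalue. By (9), $u$ is not optimal.

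(b) Choose a smooth $f$ with $|f'|\le1$, $f=0$ on $[0,2]$, $\max f=1$, and $f\to-\infty$ as $|x|\to\infty$. Choose a smooth $\chi$ with $1/3\le\chi\le1$, $\chi(1)=1/3$, and $\chi=1$ outside $(2/3,4/3)$. Put $V=\chi x^2/4$ and $u=-f/3$.

Then $T=2f/3\le2/3$, so $g(T)=T/2$, $g'(T)=1/2$, and $a=0$. Equation (21) gives $q=\chi x^2/4-f^2/6\ge x^2/12$. Let $f(\bar x)=1$. From $\bar x$ the actor pays $q(\bar x)+1/6$. The zero control follows the path $\bar x,1,0,0,\dots$ and pays $q(\bar x)+1/12$. ∎

For scalar plants there is also a converse in which the plant is prescribed.

**Claim 8:** Let $x^+=f(x)+b(x)u$ be smooth, with $f(x)/x$ and $b(x)$ bounded above and below by positive constants. If $(f/b^2)'(x_0)<0$ at some $x_0$, then some smooth $q$ satisfying (3) admits a consistent pair that is not optimal.

**Proof:** For small $\tau>0$ put $u=(\tau x-f)/b$, so that $T(x)=\tau x$. Define $V$ by $V(0)=0$ and $V'(\tau x)=(f(x)-\tau x)/b(x)^2$. Then $a=0$.

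There are positive constants $C_1,C_2,C_3$, independent of small $\tau$, with $C_1/\tau\le V'(y)/y\le C_2/\tau$ and $u^2\le C_3x^2$. Hence (21) gives $q\ge\frac12(C_1/\tau-C_2\tau-C_3)x^2$, and (3) holds for small $\tau$. Moreover

$$h_{x_0}''(u(x_0))=1+b(x_0)^2\Big[\tau^{-1}(f/b^2)'(x_0)-(x/b^2)'(x_0)\Big],$$

which is negative for small $\tau$. By (9), $u$ is not optimal. ∎

Consider the plants of Claim 8 with constant $b$ and with $f'\ne0$ on a dense set. By Claims 4 and 8, consistency implies optimality for every state cost *if and only if* the plant is reversible. Taking instead $f(x)=x$ and a rapidly varying $b$ shows that a bijective drift cannot replace (R) when the input gain depends on the state.

## 4 Conclusions

For the costs considered here and a locally stabilizing $C^1$ actor, mutual consistency on the whole state space is equivalent to global optimality under either (R) or (M). No convexity or second-order test is needed, and the multiplicity threshold $3|d|$ in (M) is sharp. For a constant input matrix of full column rank and any proper drift of nonzero degree, the action convergence condition of [1] certifies that a consistent pair is optimal. At degree zero it does not. Under (14)–(16), small training residuals on a ball give an explicit second-order bound on the loss relative to the global optimum. We have not characterized, plant by plant, the problems of dimension two or more for which consistency implies optimality.
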